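# HOW MANY RANDOM SAMPLES DOES A 2-NORM LOW-RANK APPROXIMATION NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ have $d$ singular values larger than $\varepsilon$ and none equal to $\varepsilon$. Van der Veen's Schur method describes all $d$-dimensional subspaces that carry an approximant of $H$ with 2-norm error at most $\varepsilon$. We ask how many Gaussian samples of the range of $H$ must be drawn before their span contains one of these subspaces. For complex samples we find the exact law of this number $N$. The excess $N-d$ is distributed as the longest increasing chain of ones in a matrix of independent coin flips, with one coin for each pair of a large and a small singular value. Consequences, also for complex samples, are a product formula for the probability that $N=d$ and the bound $\mathbf E N\le\|H\|_F^2/\varepsilon^2$. For both real and complex samples we determine the width of the distribution of $N$, up to absolute multiplicative and additive constants: it is the cube root of an explicit trace. No assumption is made on the dimensions, on the decay of the singular values, or on the size of the gap at $\varepsilon$.

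**Key words.** matrix approximation, hyperbolic QR factorization, randomized range finder, last passage percolation.

**AMS subject classifications.** primary 65F55, secondary 60B20, 60K35.

## 1. Introduction

Fix a matrix $H\in\mathbf F^{m\times n}$, where $\mathbf F=\mathbf R$ or $\mathbf C$, and a tolerance $\varepsilon>0$ that is not a singular value of $H$. Draw samples $y_k=Hx_k$ with independent standard Gaussian $x_k\in\mathbf F^n$, and let $P_k$ be the orthogonal projector onto the span of $y_1,\dots,y_k$. Our problem is to find the distribution of

$$N=\min\{k:\ \|H-P_kH\|\le\varepsilon\}.\tag{1}$$

Zero singular values play no role in (1), and $N=d$ if the others all lie on one side of $\varepsilon$. We therefore replace $\mathbf F^m$ by the range of $H$ and assume

$$\sigma_1\ge\dots\ge\sigma_d>\varepsilon>\sigma_{d+1}\ge\dots\ge\sigma_m>0,\qquad 0<d<m.\tag{2}$$

The question comes from the Schur method of van der Veen [1]. There, a hyperbolic QR factorization produces a triangular matrix whose columns each carry a sign. Sorting the columns by sign gives $HH^*-\varepsilon^2I=BB^*-AA^*$, and the column spans of all rank $d$ approximants with error at most $\varepsilon$ are

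$$\mathcal R(B-AM),\qquad\|M\|\le1.\tag{3}$$

Two things are not determined in [1]: how large the set (3) is, and in which order the signs appear when the singular vectors are random. These turn out to be one problem. The number $N$ is the dimension at which a growing random subspace first contains a member of (3), and it is also the position of the last positive sign in a random signature.

For $\mathbf F=\mathbf C$ the answer is as follows (theorem 3.2). Fill a $d\times(m-d)$ array with independent zeros and ones, where the entry for $i\le d<j$ equals one with probability

$$p_{ij}=\frac{\varepsilon^{-2}-\sigma_i^{-2}}{\sigma_j^{-2}-\sigma_i^{-2}}.\tag{4}$$

Then $N-d$ has the law of the length of the longest chain of ones along which $i$ is nondecreasing and $j$ is increasing. Since $N\le k$ means $\|H-P_kH\|\le\varepsilon$, this is also the exact law of the 2-norm error of the complex randomized range finder, for every number of samples.

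The second result holds over both fields (theorem 4.3). Among the positive definite matrices

$$R=\operatorname{diag}\Big(\frac{\sigma_i^2}{(1-t)\sigma_i^2+t\varepsilon^2}\Big),\qquad t\ge0,$$

take the one of least trace. Put $\nu=\operatorname{tr}R$ and $\omega^3=\operatorname{tr}R(R-I)^2$. Then, with absolute constants $c,C>0$,

$$c\,\omega-C\ \le\ \min_x\mathbf E|N-x|\ \le\ \mathbf E|N-\nu|\ \le\ C(1+\omega).\tag{5}$$

Thus $\omega$ is the width of the transition from failure to success for each individual matrix. It never exceeds $\sqrt\nu$, and it is $O(\nu^{1/3})$ whenever $\|R\|$ is bounded.

**Connections.** The standard 2-norm estimates for the range finder are upper bounds [2, 3]. Sharp results are known for worst-case inputs [4, 5] and, in a large-dimensional limit, for the Frobenius error of a given spectrum [6]. Principal angles are analyzed in [7]. Problem (1) also asks when a random subspace misses a certain quadratic cone. Gordon's theorem [8] gives one-sided bounds for such questions. The two-sided theory of [9] bounds the width by roughly the square root of the location, but it needs a convex cone, and ours is not convex. To our knowledge, neither the percolation identity for $N$ nor an estimate such as (5) has appeared before.

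Several ingredients are known. Proposition 3.1 is a reformulation of a special case of Kieburg's formula for spherical functions of Hermitian matrices [10, theorem III.3]; we give a short direct proof. The percolation model and its link with Schur polynomials are found in [12, 13, 14]. The proof of theorem 3.3 adapts an identity of Rains [15], whose use for tail bounds goes back to [16]. The location $\nu$ is the value suggested by the time constants in [14] and by free compression [17]. Cube-root fluctuations are known as limit theorems for related exactly solvable models, under regularity assumptions [13, 14, 18]. The point of (5) is that it holds for all spectra and both fields, with matching bounds and no logarithms. Its proof uses the trace of a resolvent as a potential, as in [19, 20], and a change of measure in the manner of [21].

**Structure of the paper.** Section 2 reduces (1) to a question on compressions of an indefinite matrix. Section 3 derives the exact law in the complex case. Section 4 proves (5) from two propositions, whose proofs are in the appendix. Section 5 gives examples.

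**Notation.** The conjugate transpose is $(\cdot)^*$, the pseudo-inverse is $(\cdot)^\dagger$, and the column span is $\mathcal R(\cdot)$. A standard Gaussian vector $g$ has $\mathbf E gg^*=I$ and is circular when $\mathbf F=\mathbf C$. The letters $c,C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute too.

## 2. Random compressions

Let $K$ be a nonsingular Hermitian $m\times m$ matrix, and let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbf F^m$. Write $K_k$ for the compression of $K$ to $W_k=\{g_1,\dots,g_k\}^\perp$, and put

$$N(K)=\min\{k:\ K_k<0\}.$$

The empty matrix $K_m$ counts as negative definite and has determinant 1.

Almost surely every $K_k$ is nonsingular. Indeed, with $G=[g_1\cdots g_k]$, this amounts to $\det G^*K^{-1}G\ne0$, and that polynomial does not vanish identically. The sequence $K_k$ is a Markov chain, because the projection of $g_{k+1}$ onto $W_k$ is standard Gaussian in $W_k$.

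Let $H=U\Sigma V^*$ with $\Sigma$ of size $m\times m$. We treat the slightly more general samples $y_k=U\Sigma^qg_k$. The case $q=1$ is that of section 1, the case $q=0$ gives uniformly distributed subspaces, and $q=2l+1$ corresponds to $y_k=(HH^*)^lHx_k$.

**LEMMA 2.1.** *Let $K=\Sigma^{-2q}(\Sigma^2-\varepsilon^2I)$. Almost surely $N=N(K)$, and $N$ is the least $k$ for which $\mathcal R(P_k)$ contains a subspace (3).*

*Proof.* We have $\|H-P_kH\|\le\varepsilon$ if and only if $x^*(HH^*-\varepsilon^2I)x\le0$ for all $x\perp\mathcal R(P_k)$. The substitution $w=\Sigma^qU^*x$ turns this into $K_k\le0$, which is almost surely the same as $K_k<0$.

In that case $\mathcal R(P_k)^\perp$ extends to a subspace of dimension $m-d$ on which $HH^*-\varepsilon^2I$ is negative definite. Its orthogonal complement lies in $\mathcal R(P_k)$, and projecting $H$ onto that complement gives a rank $d$ approximant. Conversely, $\mathcal R(\hat H)\subset\mathcal R(P_k)$ implies $\|H-P_kH\|\le\|H-\hat H\|$. □

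We next define the location and the width for a general $K$. Suppose its largest eigenvalue $a_1$ is positive. The function $f(t)=\operatorname{tr}(I-tK)^{-1}$ is strictly convex on $[0,1/a_1)$ and has a unique minimizer $t_*$ there. We have $t_*=0$ exactly when $\operatorname{tr}K\ge0$. Put

$$R=(I-t_*K)^{-1},\quad Z=R-I,\quad\nu=\operatorname{tr}R,\quad\kappa=\operatorname{tr}RZ^2=\tfrac12t_*^2f''(t_*),\quad\omega=\kappa^{1/3}.\tag{6}$$

For $q=1$ these are the quantities in (5). For $K<0$ we put $\nu=\kappa=\omega=0$. In all cases $\nu$ is the infimum of $f$ over the $t\ge0$ with $I-tK>0$.

Because $\operatorname{tr}RZ=t_*f'(t_*)=0$, we have

$$\operatorname{tr}R^2=\nu,\qquad\operatorname{tr}R^3=\nu+\kappa,\qquad\omega^2\le\nu,\qquad\|Z\|\le\max(1,\omega).\tag{7}$$

The third relation follows from $\operatorname{tr}R^3\le(\operatorname{tr}R^2)^{3/2}$. For the fourth, every eigenvalue $z$ of $Z$ exceeds $-1$, and a positive one satisfies $z^3\le(1+z)z^2\le\kappa$.

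We will use three standard facts on Gaussian quadratic forms. For Hermitian $M,M'$ over $\mathbf F$, the mean of $g^*Mg$ is $\operatorname{tr}M$. Its covariance with $g^*M'g$ is $2\operatorname{tr}MM'$ over $\mathbf R$ and $\operatorname{tr}MM'$ over $\mathbf C$. Finally, by hypercontractivity [22],

$$\|g^*Mg-\operatorname{tr}M\|_{L^p}\le C_p\|M\|_F,\qquad p<\infty.\tag{8}$$

## 3. Exact distribution

In this section $\mathbf F=\mathbf C$. The eigenvalues of $K$ are $a_1\ge\dots\ge a_d>0$ and $-b_{d+1},\dots,-b_m<0$, with $0<d<m$.

### 3.1. The signature

Let

$$S=\{k\in\{0,\dots,m-1\}:\ \det K_k/\det K_{k+1}>0\}.$$

This is the set of steps at which a positive eigenvalue is lost, so $|S|=d$. Write $S=\{\lambda_i+d-i:\ 1\le i\le d\}$, where $m-d\ge\lambda_1\ge\dots\ge\lambda_d\ge0$. Then

$$N(K)=1+\max S=d+\lambda_1.\tag{9}$$

For $q=0$, the set $S$ describes the signature computed by the Schur method. Suppose $U$ is Haar distributed. Then the leading principal submatrices of $HH^*-\varepsilon^2I$ have jointly the same spectra in law as the $K_k$. Hence the positions of the columns of $B$ in the triangular factor are distributed as $\{m-k:\ k\in S\}$.

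Let $s_\lambda$ denote the Schur polynomial and $\lambda'$ the conjugate partition [23].

**PROPOSITION 3.1** (cf. [10]). *The partition $\lambda$ has the law*

$$\mathbf P(\lambda)=\frac{s_\lambda(a)\,s_{\lambda'}(1/b)}{\prod_{i\le d<j}(1+a_i/b_j)}.\tag{10}$$

*Proof.* Both sides are continuous in $K$, so assume that $K$ has distinct eigenvalues $\alpha_1<\dots<\alpha_m$. Let $\Delta(\alpha)=\prod_{i<j}(\alpha_j-\alpha_i)$. By [11], the eigenvalues $\beta$ of $K_1$ have density $(m-1)!\,\Delta(\beta)/\Delta(\alpha)$ on the box $\alpha_l<\beta_l<\alpha_{l+1}$.

Fix $S_0\subset\{0,\dots,m-1\}$. Put $\phi_k(x)=x^k1_{x>0}$ for $k\in S_0$, and $\phi_k(x)=x^k1_{x<0}$ otherwise. We claim that, for any inertia of $K$,

$$\mathbf P(S=S_0)=\det[\phi_k(\alpha_l)]_{0\le k<m,\ 1\le l\le m}\big/\Delta(\alpha).\tag{11}$$

Both sides vanish if $|S_0|\ne d$, and the case $m=1$ is clear. If $|S_0|=d$, then $S=S_0$ is equivalent to $S\setminus\{0\}=S_0\setminus\{0\}$. By induction applied to $K_1$, this event has probability

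$$\frac{(m-1)!}{\Delta(\alpha)}\int\det\Big[\frac{\phi_k(\beta_l)}{\beta_l}\Big]_{k,l=1}^{m-1}d\beta=\frac{\det[\phi_k(\alpha_{l+1})-\phi_k(\alpha_l)]_{k,l=1}^{m-1}}{\Delta(\alpha)}.$$

The last numerator is the determinant in (11) with $\phi_0$ replaced by $1=1_{x>0}+1_{x<0}$. One of the two resulting terms belongs to a set of the wrong cardinality and vanishes. This proves (11).

Up to permutations the matrix in (11) is block diagonal. Taking absolute values,

$$\mathbf P(S=S_0)=\frac{|\det[a_i^k]_{k\in S_0}|}{|\Delta(a)|}\cdot\frac{|\det[b_j^k]_{k\notin S_0}|}{|\Delta(b)|}\cdot\frac1{\prod(a_i+b_j)}.$$

The first factor is $s_\lambda(a)$. The complement of $S_0$ is $\{d-1+l-\lambda'_l:\ 1\le l\le m-d\}$ [23, I.(1.7)], so the second factor is $s_{\lambda'}(1/b)\prod_jb_j^d$. □

### 3.2. The percolation identity

A *chain* in a 0–1 matrix is a sequence of positions $(i_1,j_1),(i_2,j_2),\dots$ of ones, with $i_1\le i_2\le\cdots$ and $j_1<j_2<\cdots$.

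**THEOREM 3.2.** *Let $H$ satisfy (2) and let the samples be complex. Take a matrix of independent 0–1 entries, indexed by $i\le d<j$, in which a one has probability $p_{ij}$ given by*

$$\frac{p_{ij}}{1-p_{ij}}=\frac{a_i}{b_j}=\Big(\frac{\sigma_j}{\sigma_i}\Big)^{2q}\,\frac{\sigma_i^2-\varepsilon^2}{\varepsilon^2-\sigma_j^2}.\tag{12}$$

*Then $N-d$ has the same law as the length of the longest chain. For $q=1$ the probabilities are (4).*

*Proof.* A 0–1 matrix with row sums $u_i$ and column sums $v_j$ has probability

$$\prod a_i^{u_i}\prod b_j^{-v_j}\Big/\prod(1+a_i/b_j).$$

Knuth's dual correspondence [12] is a bijection from these matrices to pairs of semistandard tableaux with conjugate shapes $\lambda,\lambda'$ and contents $u,v$. Under it, $\lambda_1$ is the length of the longest chain (see also [13]). Summing over the tableaux shows that the shape has the law (10). Now apply (9) and lemma 2.1. □

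We note three consequences.

1. No oversampling is needed exactly when all entries are zero. For $q=0$ this gives the normalized volume of the set (3) in the complex Grassmannian:
$$\prod_{i\le d<j}\frac{\varepsilon^2-\sigma_j^2}{\sigma_i^2-\sigma_j^2}.$$

2. For $q=1$, the same argument gives
$$\mathbf P(\|H-P_dH\|\le\varepsilon)=\prod_{i\le d<j}\frac{1-\sigma_j^2/\varepsilon^2}{1-\sigma_j^2/\sigma_i^2}.$$

3. The effect of a power step $y\mapsto HH^*y$ on the law of $N$ is precisely to multiply the odds of each coin by $(\sigma_j/\sigma_i)^4$.

### 3.3. Mean and upper tail

**THEOREM 3.3.** *Let the samples be complex. If $t\ge0$, $I-tK>0$ and $\theta\ge0$, then*

$$\mathbf E(1+\theta)^N\le\det\big(I+\theta(I-tK)^{-1}\big).\tag{13}$$

*Consequently $\mathbf EN\le\nu$, and for $x>0$,*

$$\mathbf P(N\ge\nu+x)\le\exp\big(-\tfrac12\min\{x,(x/\omega)^{3/2}\}\big).\tag{14}$$

*For $q=1$ we have in particular $\mathbf EN\le\|H\|_F^2/\varepsilon^2$.*

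*Proof.* The case $t=0$ is trivial. Otherwise replace $K$ by $tK$, so that $t=1$ and $a_i<1$. Put $y=1+\theta$, $h(z)=\prod(1-a_iz)^{-1}$ and $e(z)=\prod(1+z/b_j)$. The right side of (13) is $y^dh(1)e(y)/(h(1/y)e(1))$. By (9) and (10), we must show that

$$h(1/y)\,e(1)\sum_\lambda y^{\lambda_1}s_\lambda(a)s_{\lambda'}(1/b)\ \le\ h(1)\,e(y)\sum_\lambda s_\lambda(a)s_{\lambda'}(1/b).$$

Expand both sides by the Pieri rules [23, I.(5.16), (5.17)]. The coefficient of $s_\mu(a)s_{\rho'}(1/b)$ is $\sum_\lambda y^{\lambda_1+|\lambda|-|\mu|}$ on the left and $\sum_\lambda y^{|\rho|-|\lambda|}$ on the right. Both sums run over

$$\max(\mu_{i+1},\rho_{i+1})\le\lambda_i\le\min(\mu_i,\rho_i),\qquad i\ge1.$$

Reflecting every $\lambda_i$ in its interval is a bijection $\lambda\mapsto\tilde\lambda$, and $|\lambda|+|\tilde\lambda|=|\mu|+|\rho|-\max(\mu_1,\rho_1)$. Hence $|\rho|-|\tilde\lambda|\ge\lambda_1+|\lambda|-|\mu|$, which proves (13).

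Differentiation at $\theta=0$ gives $\mathbf EN\le f(t)$. For $q=1$ the value $t=1$ is allowed, and $f(1)=\|H\|_F^2/\varepsilon^2$.

For (14), let $\psi(\theta)=\log\det(I+\theta R)-\nu\log(1+\theta)$. Using $\operatorname{tr}RZ=0$, we find

$$\psi'(\theta)=\frac{\theta^2}{(1+\theta)^2}\operatorname{tr}RZ^2(I+\theta R)^{-1}\le\frac{\kappa\,\theta^2}{(1+\theta)^2}.$$

Integration gives $\log\mathbf Ee^{s(N-\nu)}\le2\kappa(\sinh s-s)\le\kappa s^3/2$ for $0\le s\le1$. Apply Markov's inequality with $s=\min(1,\sqrt{x/\kappa})$. □

The constant 1 in the bound $\|H\|_F^2/\varepsilon^2$ cannot be lowered. To see this, take $d$ singular values just above $\varepsilon$ and the others near zero.

## 4. Width of the transition

From here on $\mathbf F$ is either field, and section 3 is not used in the proofs. Write $\nu_k,\kappa_k,\omega_k$ for the quantities (6) of $K_k$. The idea is that both $\nu_k+k$ and $\kappa_k$ are nearly conserved until $\nu_k$ has dropped to the order of $\omega^2$. The remaining $O(\omega^2)$ steps produce fluctuations of order $\omega$.

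### 4.1. Two estimates

The first proposition covers small widths and fixes a threshold $\eta$. The second describes one step of the chain above that threshold. Both are proved in the appendix.

**PROPOSITION 4.1.** *There is an absolute constant $\eta\in(0,\tfrac12]$ such that $\omega<\eta$ implies $\mathbf E|N(K)-\nu|\le C$.*

**PROPOSITION 4.2.** *If $\omega\ge\eta$, then $\nu_1\le\nu$, $\mathbf E(\nu-\nu_1)\ge\frac13$, and*

$$\begin{aligned}|\mathbf E(\nu_1+1-\nu)|&\le C\omega^3/\nu^2,&\qquad\mathbf E(\nu_1+1-\nu)^2&\le C\omega^4/\nu^2,\\ |\mathbf E(\kappa_1-\kappa)|&\le C\omega^5/\nu^2,&\mathbf E(\kappa_1-\kappa)^2&\le C\omega^8/\nu^2.\end{aligned}\tag{15}$$

We will sum these bounds along the chain. Let $V_k$ be an adapted process, $\tau$ a bounded stopping time, and $\mathbf E_k$ the expectation given $g_1,\dots,g_k$. The Doob decomposition gives

$$\mathbf E|V_\tau-V_0|\le\mathbf E\sum_{k<\tau}|\mathbf E_k(V_{k+1}-V_k)|+\Big(\mathbf E\sum_{k<\tau}\mathbf E_k(V_{k+1}-V_k)^2\Big)^{1/2}.\tag{16}$$

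**THEOREM 4.3.** *There are absolute constants $c,C>0$ such that, for every nonsingular Hermitian $K$ over $\mathbf R$ or $\mathbf C$,*

$$c\,\omega-C\le\min_x\mathbf E|N(K)-x|\le\mathbf E|N(K)-\nu|\le C(1+\omega).$$

*In particular, (5) holds for every $H$ that satisfies (2).*

### 4.2. Proof of the upper bound

By proposition 4.1 we may assume $\omega\ge\eta$. Let $\tau$ be the first $k$ with $\omega_k<\eta$, so that $\tau\le N\le m$. Proposition 4.1, applied to $K_\tau$, gives $\mathbf E|N-\tau-\nu_\tau|\le C$. It remains to show that $\mathbf E|\nu_\tau+\tau-\nu|\le C\omega$.

For a constant $\Lambda>0$, define

$$\varphi(\kappa,\nu)=(\kappa^{-2/3}+\Lambda\nu^{-1})^{-1},$$

extended by zero when $\kappa\nu=0$. This function is concave, being a harmonic sum of nonnegative concave functions. Put $\varphi_k=\varphi(\kappa_k,\nu_k)$. By (7), $\omega_k^2/(1+\Lambda)\le\varphi_k\le\omega_k^2$.

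For $k<\tau$, concavity and proposition 4.2 give

$$\mathbf E_k\varphi_{k+1}-\varphi_k\le\varphi_k^2\Big(\tfrac23\omega_k^{-5}\,\mathbf E_k(\kappa_{k+1}-\kappa_k)+\Lambda\nu_k^{-2}\,\mathbf E_k(\nu_{k+1}-\nu_k)\Big)\le-\frac{\varphi_k^2}{\nu_k^2},$$

provided $\Lambda=2C+3$ with the constant of (15). By Jensen's inequality, also

$$\mathbf E_k\varphi_{k+1}^{1/2}-\varphi_k^{1/2}\le-\varphi_k^{3/2}/(2\nu_k^2).$$

Summing these two inequalities over $k<\tau$, we obtain

$$\mathbf E\sum_{k<\tau}\frac{\omega_k^4}{\nu_k^2}\le C\omega^2,\qquad\mathbf E\sum_{k<\tau}\frac{\omega_k^3}{\nu_k^2}\le C\omega.$$

Now apply (15) and (16) to $V_k=\nu_k+k$. □

### 4.3. Proof of the lower bound

We show that for every $M\geq1$ there are $c_M,\omega_M>0$, independent of $K$, such that

$$\mathbf P(N\ge\nu+M\omega)\ge c_M\qquad\text{whenever }\omega\ge\omega_M.\tag{17}$$

This suffices. For $\omega\ge1$ the upper bound gives $\mathbf P(N\le\nu+C\omega)\ge\frac12$. Every $x$ is at distance at least $\omega$ from one of the half-lines $(-\infty,\nu+C\omega]$ and $[\nu+(C+2)\omega,\infty)$. Hence (17) with $M=C+2$ yields $\mathbf E|N-x|\ge c\omega$ for large $\omega$, and the term $-C$ covers the remaining cases.

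*Step 1: reduction to $\nu=O(\omega^2)$.* Assume $\omega\ge1$, and let $\Gamma\ge1$ be a constant. Let $\tau$ now be the first $k$ for which $\nu_k\le\Gamma\omega^2$ or $|\kappa_k-\kappa|>\kappa/2$. Proposition 4.2 applies at all times $k<\tau$.

The function $\chi(x)=\int_0^x\max(y,\Gamma\omega^2)^{-2}dy$ is concave, increasing, and bounded by $2/(\Gamma\omega^2)$. For $k<\tau$ we have $\mathbf E_k\chi(\nu_{k+1})\le\chi(\nu_k)-\frac13\nu_k^{-2}$. Therefore

$$\mathbf E\sum_{k<\tau}\nu_k^{-2}\le6/(\Gamma\omega^2).$$

By (15) and (16),

$$\mathbf E|\kappa_\tau-\kappa|\le C\kappa\,\Gamma^{-1/2},\qquad\mathbf E|\nu_\tau+\tau-\nu|\le C\omega\,\Gamma^{-1/2}.$$

Fix an absolute $\Gamma$ so large that, with probability at least $\frac12$, both $|\kappa_\tau-\kappa|\le\kappa/2$ and $\nu_\tau+\tau\ge\nu-\omega$. On this event, $\omega_\tau\ge\omega/2$ and $\nu_\tau\le\Gamma\omega^2\le2\Gamma\omega_\tau^2$. If (17) holds for $K_\tau$ with $2M+2$ in place of $M$, then it holds for $K$ by the Markov property. We may therefore assume $\nu\le\Gamma_1\omega^2$, where $\Gamma_1=2\Gamma$.

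*Step 2: moving one eigenvalue.* Let $z$ be the largest eigenvalue of $Z$. By (7), $1+z\ge\operatorname{tr}R^3/\operatorname{tr}R^2=1+\kappa/\nu$, so $z\ge\omega/\Gamma_1$.

Take $K$ diagonal, and obtain $\tilde K$ by multiplying the entry $a_1$ by $1+h$. Here $h=L/\omega$, the constant $L\ge4\Gamma_1$ will depend only on $M$, and we assume $\omega\ge\max(L,M)$. Then $4/z\le h\le1$.

Write $t=t_*(1+u)$ with $u\ge-1$. Since $t_*K=R^{-1}Z$,

$$(I-tK)^{-1}=R(I-uZ)^{-1}=:R_u.\tag{18}$$

The condition $I-t\tilde K>0$ forces $(1+u)(1+h)<1+1/z$, and hence $u\le-h/4\le-1/z$. For such $u$,

$$\operatorname{tr}(I-t\tilde K)^{-1}\ge\operatorname{tr}R_u=\nu+u^2\operatorname{tr}RZ^2(I-uZ)^{-1}\ge\nu+\frac{u^2z^3}{1+|u|z}\ge\nu+\frac{hz^2}8.$$

Thus the location $\tilde\nu$ of $\tilde K$ is at least $y_0:=\nu+L\omega/(8\Gamma_1^2)$. Note that $\omega^2\le y_0\le2\Gamma_1\omega^2$.

By the upper bound and (7), $N(\tilde K)\ge\tilde\nu-C\sqrt{\tilde\nu}$ with probability at least $\frac12$. For large $\omega$, the function $y-C\sqrt y$ increases on $y\ge y_0$. Choosing $L$ large in terms of $M$, we get

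$$\mathbf P\big(N(\tilde K)\ge\nu+M\omega\big)\ge\tfrac12.$$

*Step 3: change of measure.* The variable $N(\tilde K)$ equals $N(K)$ computed from vectors $g_k$ whose first coordinate has been divided by $\sqrt{1+h}$. For one such vector, the likelihood ratio with respect to the standard Gaussian has second moment at most $(1+h)^2/(1+2h)\le e^{h^2}$, over either field. The event $\{N\ge\nu+M\omega\}$ depends on at most $2\nu$ vectors. By the Cauchy–Schwarz inequality,

$$\tfrac14\le e^{2\nu h^2}\,\mathbf P(N(K)\ge\nu+M\omega).$$

Since $\nu h^2\le\Gamma_1L^2$, this proves (17) and the theorem. □

## 5. Examples

We take $q=1$ in both examples.

First let $\sigma_i=1/i$, with $m\ge\varepsilon^{-2}$ and $1/\varepsilon$ not an integer, and let $\varepsilon\to0$. Comparing the sum with an integral gives

$$f(t)=\frac{\pi}{2\varepsilon\sqrt{t(1-t)}}+O(1),\qquad\tfrac14\le t\le\tfrac34.$$

By convexity, $t_*\to\frac12$ and $\nu=\pi/\varepsilon+O(1)$. A Riemann sum gives $\kappa\sim\pi/(2\varepsilon)$. Over either field, therefore, $N$ is centered at $\pi/\varepsilon$, with fluctuations of exact order $\varepsilon^{-1/3}$. The least possible rank is $d=\lfloor1/\varepsilon\rfloor$, so random sampling costs a factor $\pi$.

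Next let $d=1$ and $\mathbf F=\mathbf C$. The array in theorem 3.2 has a single row, so $N-1$ is a sum of independent coins. Suppose that all $p_{1j}\le\frac12$ and that their sum $\mu$ is large. The central limit theorem gives fluctuations of order $\sqrt\mu$, and theorem 4.3 then shows that $\omega$ is of order $\sqrt\nu$. The general bound $\omega\le\sqrt\nu$ is thus attained up to a constant.

## 6. Conclusions

For complex Gaussian samples, the number needed to capture one of the subspaces (3) is distributed as $d$ plus a last passage time with explicit independent weights. For real and complex samples, the width of its distribution is $\omega$, up to absolute multiplicative and additive constants.

Some questions remain. We have no exact law for real samples, where the eigenvalue density used in proposition 3.1 has an additional factor. The constants in theorem 4.3 have not been evaluated. It would also be of interest to know whether block Krylov spaces admit a description like theorem 3.2.

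## A. Appendix: Proofs of propositions 4.1 and 4.2

*Proof of proposition 4.1.* The case $K<0$ is trivial. We first note that there is an absolute $c_0>0$ such that, for Hermitian $M\neq0$,

$$\operatorname{tr}M\ge-c_0\|M\|_F\quad\Longrightarrow\quad\mathbf P(g^*Mg\ge0)\ge c_0.\tag{19}$$

Indeed, $Y=g^*Mg-\operatorname{tr}M$ has $\mathbf EY^2\ge\|M\|_F^2$. By (8) and Hölder's inequality, $\mathbf EY_+=\frac12\mathbf E|Y|\ge c\|M\|_F$. The Paley–Zygmund inequality for $Y_+$ gives (19).

A uniformly random $j$-dimensional subspace is the span of $j$ independent Gaussian vectors. A matrix satisfying the hypothesis of (19) is therefore negative definite on it with probability at most $(1-c_0)^j$. This settles the case $t_*=0$, in which $\operatorname{tr}K\ge0$ and $\nu=m\ge N$.

Now let $t_*>0$. Take $K$ diagonal and split the coordinates according to whether the eigenvalue $r_i=1+z_i$ of $R$ is at least $\frac12$ or not. Let the first group have $\ell$ members, and write

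$$t_*K=\operatorname{diag}(M,-D^{-1}).$$

The entries of $M$ are $\mu_i=z_i/r_i$, with $\frac12\le r_i\le\frac32$, and those of $D$ are $r_i/(1-r_i)$. Write $\sum'$ and $\sum''$ for sums over the two groups. From $\sum r_iz_i^2=\kappa$ and $\sum r_iz_i=0$ we get

$${\sum}''r_i\le4\kappa,\qquad\operatorname{tr}D\le8\kappa,\qquad\|M\|_F^2\le8\kappa,\qquad0\le{\sum}'r_iz_i={\sum}''r_i|z_i|\le2\kappa.$$

Since $z_i=r_iz_i-z_i^2$ and $\mu_i=r_iz_i-r_i(1+r_i)\mu_i^2$, it follows that

$$|\nu-\ell|\le6\kappa,\qquad-4\|M\|_F^2\le\operatorname{tr}M\le2\kappa.$$

Choose $\eta\le\frac12$ with $4\sqrt{8\eta^3}\le c_0$. Then (19) applies to $M$.

If $K_{\ell-j}<0$, then $M$ is negative definite on the intersection of $W_{\ell-j}$ with the first coordinate block. This is a uniformly random subspace of dimension $j$. Hence

$$\mathbf P(N\le\ell-j)\le(1-c_0)^j.$$

For the other tail, let $k=\ell+j<m$ with $j\ge4$. Let $[G_1\ \ G_2]$ have rows $g_1^*,\dots,g_k^*$. A vector $w=(w_1,D^{1/2}w_2)$ in $W_k$ satisfies $w_1=-G_1^\dagger G_2D^{1/2}w_2$. Therefore $t_*w^*Kw=w_2^*(T-I)w_2$, where

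$$T=D^{1/2}G_2^*\tilde MG_2D^{1/2},\qquad\tilde M=G_1^{\dagger*}MG_1^\dagger.$$

So $N>k$ implies $\|T\|\ge1$. Averaging first over $G_2$,

$$\mathbf P(N>k)\le\mathbf E\|T\|_F^2\le(\operatorname{tr}D)^2\,\mathbf E\big[2\|\tilde M\|_F^2+(\operatorname{tr}\tilde M)^2\big].$$

With $Y=(G_1^*G_1)^{-1}$, we have $\|\tilde M\|_F^2=\sum\mu_i\mu_l|Y_{il}|^2$ and $(\operatorname{tr}\tilde M)^2=\sum\mu_i\mu_lY_{ii}Y_{ll}$. In each sum, the expected coefficient is $\mathbf EY_{11}^2$ for $i=l$, and a common value in $[0,\mathbf EY_{11}^2]$ for $i\ne l$. Both expectations are thus at most

$$\mathbf EY_{11}^2\,\big(\|M\|_F^2+(\operatorname{tr}M)^2\big).$$

Finally, $1/Y_{11}$ is the squared distance of the first column of $G_1$ from the span of the others. It is distributed as the squared length of a standard Gaussian vector in $\mathbf F^{j+1}$, so $\mathbf EY_{11}^2\le1/((j-1)(j-3))$. Hence $\mathbf P(N>\ell+j)\le C/j^2$. Summing both tails gives $\mathbf E|N-\ell|\le C$. □

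*Proof of proposition 4.2.* Since $\kappa>0$, we have $t_*>0$, $m\geq2$ and $\nu\ge1$. Write $g=g_1$. Let $t=t_*(1+u)\ge0$ with $I-tK>0$, and let $R_u$ be as in (18). The inverse of $I-tK_1$, extended by zero on $g$, is $R_u-R_ugg^*R_u/(g^*R_ug)$. Since $R_u^2=R_u+(1+u)\partial_uR_u$,

$$f_1(t):=\operatorname{tr}(I-tK_1)^{-1}=\operatorname{tr}R_u-\frac{g^*R_u^2g}{g^*R_ug}=\operatorname{tr}R_u-1-(1+u)\,\partial_u\log g^*R_ug.\tag{20}$$

Taking $u=0$ gives $\nu-\nu_1\ge Y/(g^*Rg)$, where $Y=g^*R^2g$. We have $\mathbf EY=\nu$ and $\mathbf EY^2\le3\nu^2$, so $(\mathbf E\sqrt Y)^2\ge\nu/3$ by Hölder's inequality. The Cauchy–Schwarz inequality then gives $\mathbf E(\nu-\nu_1)\ge(\mathbf E\sqrt Y)^2/\nu\ge\frac13$.

*Moments.* Put $\delta=\omega/\nu$ and $\gamma=\operatorname{tr}RZ^3/\omega^4$. By (7),

$$\|Z\|\le\omega/\eta,\qquad|\gamma|\le1/\eta,\qquad\eta/\nu\le\delta\le\nu^{-1/2}.$$

Define

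$$Q_j=\frac{g^*RZ^jg}{\omega^j\nu},\qquad\xi_j=\frac{Q_j}{Q_0},\qquad\zeta=|\xi_1|+\xi_2.$$

The means of $Q_0,Q_1,Q_2,Q_3$ are $1,0,\delta,\gamma\delta$. For $j=1,2,3$,

$$\operatorname{tr}R^2Z^{2j}=O(\omega^{2j+2}),\qquad\operatorname{tr}R^2Z^j=\operatorname{tr}RZ^j+\operatorname{tr}RZ^{j+1}=O(\omega^{j+2}).$$

Hence $\operatorname{Cov}(Q_0,Q_j)=O(\delta^2)$. By (8), $\|Q_j\|_{L^p}\le C_p\delta$ and $\|Q_0-1\|_{L^p}\le C_p\nu^{-1/2}$.

Let $\mathcal E$ be the event that $Q_0\ge\frac12$ and $\zeta\le\zeta_0$, where $\zeta_0\le\frac12$ is a small absolute constant chosen below. Markov's inequality gives $\mathbf P(\mathcal E^c)=O(\nu^{-10})$. From the identity

$$\xi_j=Q_j-Q_j(Q_0-1)+Q_j(Q_0-1)^2/Q_0$$

we conclude that

$$\mathbf E[\xi_j1_{\mathcal E}]=\mathbf EQ_j+O(\delta^2)\quad(j=1,2,3),\qquad\mathbf E[\zeta^21_{\mathcal E}]=O(\delta^2).\tag{21}$$

*Expansion on $\mathcal E$.* Put $u=v/\omega$. Then (20) reads $f_1=\nu-1+\omega\Phi(v)$, where $\Phi=F-G$ and

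$$F(v)=\sum_{j\ge2}\frac{\operatorname{tr}RZ^j}{\omega^{j+1}}v^j=v^2+\gamma v^3+\cdots,$$

$$G(v)=\Big(1+\frac v\omega\Big)\frac{\rho'(v)}{\rho(v)},\qquad\rho(v)=1+\sum_{j\ge1}\xi_jv^j.$$

For $j\ge2$, the $j$-th coefficient of $F$ is at most $\eta^{2-j}$ in modulus, and $|\xi_j|\le\eta^{2-j}\xi_2$. So $|F|\le1$ and $|\rho-1|\le\zeta$ on the complex disc $|v|\le\eta/2$. By Cauchy's estimates, on $|v|\le\eta/4$ the first four derivatives of $F$ are $O(1)$, while $G$ and its first three derivatives are $O(\zeta)$. Moreover,

$$G(0)=\xi_1,\qquad G'(0)=2\xi_2+\frac{\xi_1}\omega+O(\zeta^2),\qquad\tfrac12G''(0)=3\xi_3+\frac{2\xi_2}\omega+O(\zeta^2).$$

We have $\Phi'(v)=2v+O(v^2)+O(\zeta)$. If $\zeta_0$ is small enough, $\Phi'$ therefore has a real zero $v_*=O(\zeta)$ with $|v_*|\le\eta/4$, and

$$v_*=\xi_2+\frac{\xi_1}{2\omega}+O(\zeta^2).$$

The point $t_*(1+v_*/\omega)$ is positive, satisfies $I-tK_1>0$, and is a critical point of the convex function $f_1$. Thus $K_1$ is not negative definite, and this point is the minimizer in (6) for $K_1$. It follows that

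$$\nu_1+1-\nu=\omega\Phi(v_*)=-\omega\xi_1+O(\omega\zeta^2),$$

$$\frac{\kappa_1}\kappa=\frac12\Big(1+\frac{v_*}\omega\Big)^2\Phi''(v_*)=1+3(\gamma\xi_2-\xi_3)+\Big(\frac{3\gamma}{2\omega}+\frac1{\omega^2}\Big)\xi_1+O(\zeta^2).$$

Since $\mathbf EQ_1=0$ and $\mathbf EQ_3=\gamma\,\mathbf EQ_2$, the means of the first order terms cancel. By (21), each of the variables $1_{\mathcal E}(\nu_1+1-\nu)/\omega$ and $1_{\mathcal E}(\kappa_1-\kappa)/\kappa$ has mean $O(\delta^2)$ and second moment $O(\delta^2)$.

Off $\mathcal E$, use $0\le\nu_1\le\nu$ and $0\le\kappa_1\le\nu^{3/2}$. The contribution to each expectation in (15) is then $O(\nu^{-7})$, which is absorbed because $\omega\ge\eta$. This proves (15). □
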